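# Pure Differentially Private Summation from $O(\log^* n)$ Anonymous Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffled model every message has to be anonymized, so the number of messages per user is a basic measure of cost. We study this cost for binary summation among $n$ users under pure differential privacy. The protocol of Ghazi et al. (2020) sends $O_\epsilon(\log n)$ messages per user. The more accurate protocol of Ghazi, Kumar and Manurangsi (2024) sends that many in expectation and has no worst-case bound. We prove the following.

- There is a non-interactive $\epsilon$-differentially private protocol in which no user ever sends more than $O_\epsilon(\log^* n)$ messages, each of $O(\log n)$ bits. Its mean squared error is arbitrarily close to that of the central discrete Laplace mechanism. Each user needs to know their own index.
- If all users must run the same randomizer, the same guarantees hold with $O_\epsilon(\log\log n\cdot\log^* n)$ messages in the worst case.

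The main ingredient is an encoding of a bit by $O(\log^* N)$ messages. The shuffled encodings of $N$ bits reveal their exact sum with high probability, and yet no outcome favors one input over another by more than a factor $e^{\eta N}$, where $\eta>0$ is any constant.

## 1 Introduction

Differential privacy (DP) [DMNS06] can be provided under different trust assumptions. A trusted curator can count the ones among $n$ bits with error $O(1/\epsilon)$. If each user's report must be private on its own, the error is $\Omega_\epsilon(\sqrt n)$ [BNO08, CSS12]. The *shuffled* model [BEM+17, CSU+19, EFM+19] lies between the two. Users send messages through an anonymous channel, and only the resulting multiset has to be private.

**Pure- and Approximate-DP.** Approximate-DP allows the privacy guarantee to fail with a small probability $\delta$. For inverse polynomial $\delta$, a constant number of $O(\log n)$-bit messages per user gives error $O(1/\epsilon)$ [GMPV20, BBGN20]. Pure-DP constrains every outcome, however unlikely, and the known protocols need many more messages.

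**Summation.** With one message per user, pure-DP protocols are no more accurate than local ones [BC20]. Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker [GGK+20] achieved error $\tilde O(\epsilon^{-3/2})$ with $O(\epsilon^{-1}\log n)$ one-bit messages. They also proved that error $n^{1/2-\Omega(1)}$ requires $\Omega_\epsilon(\sqrt{\log n})$ bits per user. Cheu and Yan [CY21] reached error $O(1/\epsilon)$ with polynomially many messages. Ghazi, Kumar and Manurangsi [GKM24] came arbitrarily close to the error of the discrete Laplace mechanism with $O_\epsilon(\log n)$ one-bit messages in expectation, but their worst case is unbounded. This leaves the following question.

**Question 1.** *How many messages must a user send, in the worst case, for pure-DP summation with the accuracy of the central model?*

### 1.1 Main Results

Let $\mathcal V(\epsilon)=2e^{-\epsilon}/(1-e^{-\epsilon})^2$ be the mean squared error (MSE) of the discrete Laplace mechanism [GRS12]. Let $\log^*$ denote the iterated logarithm.

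**Theorem 2 (Summation with $O(\log^* n)$ Messages).** *For all $\epsilon,\rho>0$ and all sufficiently large $n$, there is a non-interactive $\epsilon$-DP shuffled protocol for binary summation with MSE at most $(1+\rho)\mathcal V(\epsilon)$, in which every user always sends at most $O_{\epsilon,\rho}(\log^* n)$ messages of $O(\log n)$ bits.*

The protocol uses only private coins. Its users are divided by index into $O(\log\log n)$ classes, each with its own randomizer. This asymmetry can be removed at a small cost.

**Theorem 3 (Symmetric Protocol).** *Theorem 2 holds with the same randomizer for all users if the number of messages is increased to $O_{\epsilon,\rho}(\log\log n\cdot\log^* n)$.*

Both protocols rest on the next result.

**Theorem 4 (Deniable Encodings).** *For every $\eta\in(0,1)$ and all sufficiently large $N$, there are distributions $f_0,f_1$ on multisets of $O(\log^* N+\eta^{-1}\log(2/\eta))$ messages, over an alphabet of size $N^{O(1)}$, with the following properties. Let $G_c$ be the law of the union of $c$ samples from $f_1$ and $N-c$ samples from $f_0$, all independent.*

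1. *There is a decoder that, for every $c$, recovers $c$ from a sample of $G_c$ with probability at least $1-N^{-10}$.*
2. *For all $c,c'$ and every multiset $S$, we have $G_c[S]\le e^{\eta N}G_{c'}[S]$.*

The savings are in the number of messages; the total number of bits is not reduced. The hidden constants are very large, the encodings are obtained by the probabilistic method, and our decoder uses exhaustive search.

### 1.2 Implications

**Worst-Case vs Expected Communication.** Ghazi, Kumar and Manurangsi [GKM24, Section 5] asked whether their result can be obtained with a maximum of $O(\epsilon^{-1}\log n)$ messages. For fixed $\epsilon$, and with longer messages, Theorems 2 and 3 show that far fewer suffice.

**Messages vs Bits.** The lower bound proof of [GGK+20] shows that $m$ messages over an alphabet of size $k$ must satisfy $m^2\log k=\Omega_\epsilon(\log n)$. As remarked there, it extends to asymmetric protocols. Our results show that the $\Omega_\epsilon(\sqrt{\log n})$ bound on bits does not carry over to messages. Conversely, that inequality shows that the message length in Theorem 2 is optimal up to a factor $O_{\epsilon,\rho}((\log^* n)^2)$.

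**Pure vs Approximate Shuffled Protocols.** Measured in messages, the price of pure-DP over approximate-DP for binary summation is at most a factor $O_\epsilon(\log^* n)$.

### 1.3 Overview of Techniques

**Deniable Encodings.** We start from an idea of [GGK+20, GKM24], which is to pad the input and occasionally send an extreme output. Encode a bit $b$ by $H+b$ copies of a symbol. Then $H+1$ senders holding $0$ look the same as $H$ senders holding $1$ together with one silent sender. In the earlier protocols such exceptional senders lose their bits. They must therefore be polynomially rare, which forces $H$ to be logarithmic.

Our exceptional senders have constant probability, and they report their bits in a *slot*. A slot has a parameter $d$, and every sender puts a constant number of messages into it. Most senders are *idle* and send pairs of messages that cancel. An *active* sender sends tuples from a random list associated with the value being reported. When few senders are active, their tuples can be recovered by a unique-neighbor argument, as in expander codes and sparse recovery [SS96, BGI+08].

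A large collection of messages, on the other hand, can be regrouped into tuples from any of the lists, and the lists give it nearly equal likelihoods. This fails only when many messages are repeated. In that case a third, *deferring* state explains the messages better by a factor $e^d$. Deferring senders can thus be exponentially rare in $d$. They report in the next slot, whose parameter is exponentially larger. After $O(\log^* N)$ slots, with high probability no sender is left.

**Binary Summation Protocol.** A likelihood ratio of $e^{\eta N}$ is far from $e^\epsilon$. It does imply that an event of prior probability much less than $e^{-\eta N}$ remains unlikely given *any* view.

We generate discrete Laplace noise from negative binomial shares, as in [GX17, BBGN20], and truncate the shares. Privacy then reduces to showing that the noise is probably small given any view. For this we add rare noise at geometrically growing scales, and connect consecutive scales by zero-sum noise, similar to the noise atoms of [GKM+21]. Two units of noise at one scale can be exchanged for one unit at the next. A large posterior mean at the bottom would therefore be roughly squared at each scale. After $O(\log\log n)$ scales it would exceed $n$, which is impossible.

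### 1.4 Organization

Section 2 fixes notation. Section 3 derives Theorems 2 and 3 from Theorem 4. Section 4 proves Theorem 4 from a lemma about a single slot, which is proved in Section 5. Section 6 lists open questions, and Appendix A analyzes the random lists.

## 2 Preliminaries

**Shuffled Model of Privacy.** User $i$ applies a randomizer to $x_i\in\{0,1\}$, with private coins, and obtains a multiset of messages. The analyzer receives the union $S$ of these multisets, called the *view*.

**Definition 5.** A protocol is *$\epsilon$-DP* if $\Pr_{x'}[S]\le e^\epsilon\Pr_x[S]$ for every view $S$ and all $x,x'$ that differ in one coordinate.

Outputs can be padded to a fixed size with a dummy symbol. This reveals nothing, since the rest of the view determines the number of dummies.

**Multisets and Polynomials.** For a multiset $S$ with multiplicities $S_v$, write $|S|=\sum_vS_v$, $S!=\prod_vS_v!$ and $\Psi(S)=\prod_vS_v^{S_v}$, where $0^0=1$. The function $\Psi$ is monotone under inclusion, and $e^{-|S|}\Psi(S)\le S!\le\Psi(S)$.

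We identify a distribution on multisets with the polynomial $\sum_S\Pr[S]\prod_vX_v^{S_v}$. Independent unions then correspond to products. All our polynomials have nonnegative coefficients. We write $P[S]$ for a coefficient and $P\le P'$ for coefficientwise inequality. The *mass* of $P$ is the sum of its coefficients.

**Definition 6.** Given $N$, we write $P\preceq_\beta P'$ if $P^s\le e^{\beta N}(P')^s$ for all integers $0\le s\le N$.

**Observation 7.** *Suppose that $P\preceq_\beta P'$. Then $PT\preceq_\beta P'T$ for every $T$, and the relation survives substituting polynomials for the variables. If $P'\preceq_\gamma P''$, then $P\preceq_{\beta+\gamma}P''$. If $T\preceq_\gamma T'$, then $P+T\preceq_{\beta+\gamma}P'+T'$. Finally, $(1+\beta)P\preceq_\beta P$ always holds.*

The rule for sums follows from the binomial theorem, and the others are immediate.

**Standard Bounds.** The exponential series gives
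$$x^j/j!\le d^je^{x/d}\qquad(x\ge0,\ d>0).\tag{1}$$
Let $X$ be a sum of $M$ independent $[0,1]$-valued variables, with $\mathbb EX=\mu$. We use the Chernoff–Hoeffding bounds in three forms:

- $\Pr[|X-\mu|\ge\gamma\mu]\le2e^{-\gamma^2\mu/3}$ for $0<\gamma\le1$;
- $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\mu$;
- $\Pr[|X-\mu|\ge M/4]\le2e^{-M/8}$.

## 3 Pure Binary Summation Protocol via Deniable Encodings

This section proves Theorems 2 and 3, assuming Theorem 4.

### 3.1 The Protocol

Choose $\epsilon'\in(0,\epsilon)$ with $\mathcal V(\epsilon')\le(1+\rho/3)\mathcal V(\epsilon)$, and let $p=e^{-\epsilon'}$. Choose an integer $L\ge1$ so large that $\lambda=p^{L/2}$ satisfies
$$1-300\lambda\ge e^{\epsilon'-\epsilon},\qquad4L^2\lambda\le\rho\,\mathcal V(\epsilon)/3.\tag{2}$$
Set $\eta=1/(224L)$ and $R=\lceil\log_2\log_2n\rceil+1$. For $1\le i\le R$, let $\lambda_i=\lambda^{2^{i-1}}$.

The protocol has *channels* $0,\dots,R$. Users submit bits to them by performing *jobs*, and job $i$ is performed by $M_i$ users.

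- For Theorem 2, $M_i=\lfloor n/2^i\rfloor$. Everyone performs job $0$, and the other jobs go to disjoint sets of users.
- For Theorem 3, $M_i=n$, so everyone performs every job.

> **Job 0, on input $x$.** Draw a fair bit $e$. Draw $Y^+,Y^-$ independently from the negative binomial law $\Pr[Y=y]=\binom{y+1/n-1}{y}(1-p)^{1/n}p^y$, conditioned on $Y\le L$. Submit to channel $0$ the bit $x$, then $L$ bits of which $Y^+$ are ones, then $L$ bits of which $Y^-$ are zeros, and then $L$ copies of $e$. Submit $1-e$ to channel $1$.
>
> **Job $i$, for $1\le i\le R$.** Draw independent bits $Y^+,Y^-$, each equal to $1$ with probability $\lambda_i/(M_i+\lambda_i)$. Submit $Y^+$ and $1-Y^-$ to channel $i$. If $i<R$, also draw a fair bit $e$, submit two copies of $e$ to channel $i$, and submit $1-e$ to channel $i+1$.

Channel $i$ receives a fixed number $N_i$ of bits. Each of them is encoded independently by Theorem 4 with parameters $(\eta,N_i)$, and the resulting messages are tagged with $i$. For large $n$ we have $N_i\ge M_i\ge n/(5\log_2n)$. Moreover $N_0=(3L+1)n$, and $N_i\le M_{i-1}+4M_i\le7M_i$ for $i\ge1$. With $N_{R+1}=0$, it follows that
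$$N_i+N_{i+1}\le14LM_i.\tag{3}$$

Let $Z_i^\pm$ and $E_i$ be the sums of $Y^\pm$ and of $e$ over all executions of job $i$. Let $\omega$ be the tuple of all these independent variables. Put $m_0=L$, $m_i=2$ for $i\ge1$, and $E_{-1}=E_R=0$. Up to a known additive constant, the number of ones in channel $i$ is
$$c_i=\mathbf 1[i=0]\sum_jx_j+Z_i^+-Z_i^-+m_iE_i-E_{i-1}.\tag{4}$$
Given $x$ and $\omega$, the law of the view depends only on $(c_0,\dots,c_R)$.

The analyzer decodes every $c_i$. It outputs $c_0+L\sum_{i=1}^R2^{i-1}c_i$, clipped to $[0,n]$.

### 3.2 Privacy Analysis

The main lemma says that no view makes large noise likely. Throughout, we condition only on views of positive probability.

**Lemma 8.** *For every input $x$, every view $S$ and either sign, $\Pr_x[Z_0^\pm\ge L\mid S]\le300\lambda$.*

We also need the law of the truncated noise.

**Lemma 9.** *$\Pr[Z_0^\pm=z]$ is proportional to $p^z\gamma_z$, where $\gamma_z$ is non-increasing in $z\ge0$ and equals $1$ for $z\le L$.*

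*Proof.* Without truncation, the $n$ shares sum to $z$ with probability $(1-p)p^z$. Given this sum, they equal $(y_1,\dots,y_n)$ with probability $\prod_j\binom{y_j+1/n-1}{y_j}$. This is the law of the color counts after $z$ draws from a Pólya urn with $n$ colors of initial weight $1/n$. Let $\gamma_z$ be the probability that no count exceeds $L$ after $z$ draws. It has the stated properties, because counts never decrease and are at most $z$. ∎

*Proof of Theorems 2 and 3.* Each job submits $O(L)$ bits, and each bit costs $O_\eta(\log^* n)$ messages of $O(\log n)$ bits. This gives both communication bounds.

**Proof of accuracy.** Suppose that all decoders succeed. The $E_i$ cancel in the estimate, so the error before clipping is
$$Z_0^+-Z_0^-+L\sum_{i\ge1}2^{i-1}(Z_i^+-Z_i^-).$$
This has mean zero. Truncation does not increase the second moment of a share, so $Z_0^+-Z_0^-$ has variance at most $\mathcal V(\epsilon')+o(1)$. The remaining terms have variance at most $2L^2\sum_{i\ge1}4^{i-1}\lambda^i\le4L^2\lambda$. Decoding failures add at most $n^2\sum_iN_i^{-10}=o(1)$ to the MSE. The bound now follows from (2).

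**Proof of privacy.** Suppose that $x'$ has one more $1$ than $x$. Let $\omega^+$ be $\omega$ with $Z_0^+$ increased by one. By (4), the pairs $(x',\omega)$ and $(x,\omega^+)$ give the same counts. If $Z_0^+<L$, Lemma 9 gives $\Pr[\omega]=e^{\epsilon'}\Pr[\omega^+]$. Summing over these $\omega$ and applying Lemma 8, we obtain
$$(1-300\lambda)\Pr\nolimits_{x'}[S]\le\Pr\nolimits_{x'}[S,\ Z_0^+<L]\le e^{\epsilon'}\Pr\nolimits_x[S].$$
By (2), $\Pr_{x'}[S]\le e^\epsilon\Pr_x[S]$. If $x'$ has one fewer $1$ than $x$, use $Z_0^-$ instead. ∎

It remains to prove Lemma 8. Call $\omega$ *typical* if $M_i/4\le E_i\le3M_i/4$ for $0\le i<R$, and $Z_i^\pm\le M_i/2$ for $1\le i\le R$.

**Lemma 10.** *For every $x$ and $S$, $\Pr_x[\omega\text{ is not typical}\mid S]\le n^{-2}$.*

*Proof.* Let $\xi$ be one of the $3R$ constrained variables, and let $i$ be its index. Changing $\xi$ affects only channels $i$ and $i+1$. By Theorem 4 and (3), the likelihoods $\Pr_x[S\mid\xi=a]$ for different $a$ are within a factor $e^{14L\eta M_i}=e^{M_i/16}$ of each other. The posterior law of $\xi$ is therefore at most $e^{M_i/16}$ times its prior law. The prior probability that $\xi$ violates its constraint is at most $2e^{-M_i/8}$. A union bound completes the proof. ∎

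*Proof of Lemma 8.* We treat the sign $+$. Let $y_i=\mathbb E_x[Z_i^+\mid S]$. For $z$ in the support of $Z_i^+$, let
$$b_i(z)=\Pr[Z_i^+=z-m_i]\big/\Pr[Z_i^+=z].$$
Lemma 9 gives $b_0(z)\ge p^{-L}=\lambda^{-2}$ for $z\ge L$. For $i\ge1$, the binomial law gives $b_i(z)\ge z(z-1)/\lambda_i^2$.

Fix $i<R$ and a typical $\omega$ with $Z_i^+\ge m_i$. Form $\omega'$ by subtracting $m_i$ from $Z_i^+$ and adding one to each of $E_i$ and $Z_{i+1}^+$. This map is injective and preserves all the counts (4). Hence
$$\frac{\Pr_x[\omega'\mid S]}{\Pr_x[\omega\mid S]}=b_i(Z_i^+)\cdot\frac{M_i-E_i}{E_i+1}\cdot\frac{\lambda_{i+1}(M_{i+1}-Z_{i+1}^+)}{M_{i+1}(Z_{i+1}^++1)}\ge\frac{\lambda_{i+1}\,b_i(Z_i^+)}{8(Z_{i+1}^++1)}.$$
Multiplying by $(Z_{i+1}^++1)\Pr_x[\omega\mid S]$ and summing over $\omega$ gives
$$y_{i+1}\ge\frac{\lambda_{i+1}}8\,\mathbb E_x\big[b_i(Z_i^+)\,\mathbf 1[\omega\text{ typical}]\bigm|S\big].\tag{5}$$

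For $i\ge1$ we have $\lambda_{i+1}=\lambda_i^2$. So (5), Lemma 10 and Jensen's inequality give $y_{i+1}\ge(y_i^2-y_i-1)/8$. When $y_i\ge32$, this implies $y_{i+1}/16\ge(y_i/16)^2$. If $y_1\ge32$, we would get $y_R\ge16\cdot2^{2^{R-1}}>n$, which is impossible. Thus $y_1<32$.

Now (5) with $i=0$ gives $\Pr_x[Z_0^+\ge L,\ \omega\text{ typical}\mid S]\le256\lambda$. Lemma 10 adds at most $n^{-2}\le44\lambda$. For the sign $-$, the argument is the same, except that $E_i$ is decreased by one. ∎

## 4 A Tower of Slots: Proof of Theorem 4

Let $\Sigma=\{0,1\}^2$ be a set of *labels*. The next lemma, proved in Section 5, describes a slot. Its states are $I$ (idle), $A_\sigma$ (active with label $\sigma$) and $D$ (deferring).

**Lemma 11.** *There are absolute constants $g,C,d_0$ such that, whenever $d_0\le d\le\ln^2N$, there are distributions $I$, $D$ and $A_\sigma$ ($\sigma\in\Sigma$) on multisets of $g$ messages, over an alphabet of size $2N\lceil e^d\rceil$, with the following properties.*

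*(a) $A_\sigma\preceq_{C/d}A_\tau+e^{-d}D$ for all $\sigma,\tau\in\Sigma$.*

*(b) $I\preceq_{C/d}d^CA_\tau+e^{-d}D$ for all $\tau\in\Sigma$.*

*(c) Suppose that $N$ senders sample independently from arbitrarily assigned states, and that at most $N/d^{11}$ of them are not idle. From the union of the samples, a decoder finds the number of senders in each state $A_\sigma$ with probability at least $1-N^{-20}$.*

*Proof of Theorem 4.* Let $C'=2(C+12)$. Let $d_1=C''/\eta$ for a sufficiently large absolute constant $C''$, and define $d_{j+1}=e^{d_j/C'}$. Stop at the first index $J$ with $d_J\ge2C'\ln N$. Lower $d_J$ to $2C'\ln N$, and put $d_{J+1}=N^2$.

Then $J=O(\log^* N)$, and $d_j\ge2^{j-2}d_1$ for $j\le J$. Let $\delta_j=d_j^{-12}$. Since $d_{j+1}^{C+12}\le e^{d_j/2}$, we have
$$e^{-d_j}d_{j+1}^C\le\delta_{j+1}/d_j\qquad(1\le j\le J).\tag{6}$$

For $j\le J$, take $I_j,D_j,A_{j,\sigma}$ from Lemma 11 with $d=d_j$, on disjoint alphabets. Starting from $\bar I_{J+1}=T_{J+1,\sigma}=1$, define
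$$\bar I_j=I_j\bar I_{j+1},\qquad T_{j,\sigma}=A_{j,\sigma}\bar I_{j+1}+\delta_{j+1}D_jT_{j+1,\sigma}.$$
Each $T_{j,\sigma}$ has mass at most $2$. Let $X$ be a new symbol and $H=\lceil d_1\ln d_1\rceil$. For $b\in\{0,1\}$, put
$$F_b=\big(X^{H+b}+N^{-20}X^{H+1-b}\big)\bar I_1+\delta_1\sum_{z\in\{0,1\}}X^{(2H+1)z}\,T_{1,(b,z)}.$$
The polynomials $F_0$ and $F_1$ have the same mass, which is at least $1$. Let $f_b$ be $F_b$ divided by this mass. A sample has at most $2H+1+gJ$ messages, and the alphabet has size $N^{O(1)}$.

In words, a sender usually sends $H+b$ copies of $X$ and is idle in every slot. An exceptional sender sends $0$ or $2H+1$ copies of $X$. It defers in some initial slots, reports its label $(b,z)$ in the next slot, and is idle in the rest.

**Proof of decodability.** A sender is non-idle in slot $j$ with probability at most $4\delta_j$. It defers in all slots with probability at most $2N^{-24}$, and it uses the term $X^{H+1-b}$ with probability at most $N^{-20}$. By the Chernoff bound and Lemma 11(c), with probability at least $1-N^{-10}$ the last two events happen to no sender and all slot decoders succeed.

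We then know the number $n_{b,z}$ of exceptional senders with each label. The number of ones among the other senders equals the number of copies of $X$ minus
$$H\Big(N-\sum_{b,z}n_{b,z}\Big)+(2H+1)(n_{0,1}+n_{1,1}).$$
Adding $n_{1,0}+n_{1,1}$ gives $c$.

**Proof of the likelihood bound.** Let $\alpha_j=\sum_{i=j}^JC/d_i$ and $\beta_j=\sum_{i=j}^J(\alpha_i+1/d_i)$. The growth of the $d_i$ gives $\alpha_1,\beta_1=O(1/d_1)$. We show by downward induction that, for all $\sigma$ and $\tau$,
$$\bar I_j\preceq_{\alpha_j}d_j^C\,T_{j,\tau},\qquad T_{j,\sigma}\preceq_{\beta_j}T_{j,\tau}.\tag{7}$$
This is trivial for $j=J+1$. For $j\le J$, the induction hypothesis and (6) give
$$e^{-d_j}D_j\bar I_{j+1}\preceq_{\alpha_{j+1}}(\delta_{j+1}/d_j)D_jT_{j+1,\tau}.$$
Combined with Lemma 11(b), this proves the first relation in (7). Combined with Lemma 11(a), it gives
$$A_{j,\sigma}\bar I_{j+1}\preceq_{\alpha_j}A_{j,\tau}\bar I_{j+1}+T_{j,\tau}/d_j.$$
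Add to this the relation $\delta_{j+1}D_jT_{j+1,\sigma}\preceq_{\beta_{j+1}}\delta_{j+1}D_jT_{j+1,\tau}$. The result is $T_{j,\sigma}\preceq_{\alpha_j+\beta_{j+1}}(1+1/d_j)T_{j,\tau}$, which implies the second relation.

Now let $b'=1-b$. Write any $s\le N$ as $s=(H+1)j+j'$ with $0\le j'\le H$. The identity $(H+1)(H+b)=H(H+b')+(2H+1)b$ gives
$$(X^{H+b}\bar I_1)^s=(X^{H+b'}\bar I_1)^{Hj}\,(X^{(2H+1)b}\bar I_1)^j\,(X^{H+b}\bar I_1)^{j'}.$$
By (7), the second factor is at most $e^{\alpha_1N}d_1^{(C+13)j}(F_{b'}/d_1)^j$. The third is at most $(d_1N^{20})^H(F_{b'}/d_1)^{j'}$. Since $j\le N/H$ and $N$ is large, the scalar factors multiply to $e^{O(N/d_1)}$. Hence
$$X^{H+b}\bar I_1\preceq_{O(1/d_1)}X^{H+b'}\bar I_1+F_{b'}/d_1.$$

The term $N^{-20}X^{H+b'}\bar I_1$ of $F_b$ is at most $F_{b'}/d_1$. By (7), the last two terms of $F_b$ can be replaced by the corresponding terms of $F_{b'}$. Altogether,
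$$F_b\preceq_{O(1/d_1)}(1+2/d_1)F_{b'}\preceq_{2/d_1}F_{b'}.$$
For large $C''$ this gives $f_b\preceq_\eta f_{b'}$. Since $G_c=f_0^{N-c}f_1^c$, taking $s=|c-c'|$ in Definition 6 yields $G_c\le e^{\eta N}G_{c'}$. ∎

## 5 Building a Slot: Proof of Lemma 11

We fix the constants
$$t=400,\quad Q=10^5,\quad q=10^7,\quad r=16t^2,\quad k=tqr,\quad g=4k,$$
and the parameters
$$K=\lceil e^d\rceil,\qquad\ell=\lfloor(\log_2N)/1000\rfloor,\qquad u_i=N/(d2^i).$$
In this section and in Appendix A, $O(\cdot)$ hides only absolute constants. We write $P\lesssim P'$ for $P\le e^{O(N/d)}P'$, and $\preceq$ for $\preceq_{O(1/d)}$. Since $d_0\le d\le\ln^2N$, we may assume that $d$ and $N$ exceed any absolute constant. In particular, $u_i\ge N^{0.99}$ for $i\le\ell$, and $(NK)^{O(1)}\lesssim1$.

### 5.1 The Construction

A *cell* is an element of $\{1,\dots,N\}$. A *bin* is a cell together with a sign $\pm$. A *symbol* is a bin together with a *tag* in $\{1,\dots,K\}$. Let $B$ be the set of $2N$ bins and $V$ the set of $2NK$ symbols. The messages are symbols.

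**Lists.** A *list distribution* on $\Omega\in\{B,V\}$ has one list for each *scale* $0\le i<\ell$. This list has
$$\Lambda_i=\lceil d^3N(|\Omega|/u_i)^t\rceil$$
entries, each a tuple in $\Omega^t$. To draw a tuple, choose a scale $i\in\{0,\dots,\ell\}$ with probability $\pi_i$ proportional to $2^{-Qi}$, so that $2^{-Qi}/2\le\pi_i\le2^{-Qi}$. If $i<\ell$, output a uniform entry of list $i$. If $i=\ell$, output a uniform tuple in $\Omega^t$. We also regard tuples as multisets.

For a tuple $e$ and a multiset $S$, let $(S)_e=S!/(S-e)!$ if $e\subseteq S$, and $(S)_e=0$ otherwise. This counts the ordered choices of $t$ distinct points of $S$ that spell $e$, with copies treated as distinct. Hence $\sum_{e\in\Omega^t}(S)_e$ is the falling factorial $(|S|)_t$. For $|S|\ge t$, define
$$\theta_i(S)=\frac{|\Omega|^t}{(|S|)_t}\,\mathbb E\big[(S)_e\bigm|e\text{ is drawn at scale }i\big],\qquad\theta(S)=\sum_i\pi_i\theta_i(S).$$
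Note that $\theta_\ell=1$.

Call $S$ *light* if all its multiplicities are less than $r$. Let $\mu$ be the law of a uniformly chosen coordinate of a drawn tuple, and let $\mu(c)$ be the probability that it lies in cell $c$. A list distribution is *good* if:

- **(G1)** $|\theta_i(S)-1|\le1/d$ for every $i<\ell$ and every light $S$ with $|S|\ge u_i$;
- **(G2)** $\sum_c\mu(c)^2\le100/N$.

For $v\ge1$, let $i(v)$ be the least $i<\ell$ with $u_i\le v$, or $\ell$ if there is none. Then
$$i(v)=0\ \text{ if }v\ge u_0,\qquad2^{i(v)}\le2u_0/v\ \text{ if }v<u_0.\tag{8}$$

**States.** We use four list distributions $a_\sigma$ ($\sigma\in\Sigma$) on $V$, and one list distribution $w$ on $B$. With variables $y_{c,\pm}$ for the bins, let
$$\phi=\frac1{2N}\sum_c(y_{c,+}+y_{c,-}),\qquad\iota=\frac1N\sum_cy_{c,+}y_{c,-},\qquad W=\frac{w^q+\hat w}2.$$
Here $\hat w$ is $w$ with every variable raised to the power $q$. Thus $W$ has degree $tq$.

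For a polynomial $P$ on bins, let $P^{(j)}$ be the result of substituting $\frac1K\sum_{\kappa=1}^KX_{b,\kappa}^j$ for each $y_b$. That is, each occurrence of a bin gets a fresh uniform tag, and the resulting symbol is sent $j$ times. So $U=\phi^{(1)}$ is a uniform symbol, and $\Delta=\phi^{(r)}$ is $r$ copies of a uniform symbol. The states are
$$I=(\iota^{2k})^{(1)},\qquad A_\sigma=a_\sigma^{qr}\,\Phi,\qquad D=W^{(r)}\,\Phi,\qquad\text{where }\Phi=(W^{3r})^{(1)}.$$
Each has degree $4k=g$.

**Lemma 12.** *The five list distributions can be chosen so that they are all good and Lemma 11(c) holds.*

The proof is deferred to Appendix A. We now show that goodness implies (a) and (b).

### 5.2 Regrouping Symbols

In this subsection, $P$ is one of the $a_\sigma$ or is $U^t$. The latter has $\theta_i=1$ at all scales and satisfies (G2), so the same arguments apply to it.

Any light $S$ extends to a light multiset of size $\max(|S|,\lceil u_0\rceil)$. Since $(S)_e$ is monotone in $S$, (G1) gives
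$$\mathbb E_{e\sim P}(S)_e\le2\left(\frac{|S|+2u_0}{|V|}\right)^t\qquad\text{for every light }S.\tag{9}$$

We first show that all choices of $P$ give a light multiset nearly the same likelihood.

**Lemma 13.** *If $S$ is light and $|S|=tu\le gN$, then $P^u[S]\lesssim U^{tu}[S]\lesssim P^u[S]$.*

*Proof.* Let $\psi(S)=P^u[S]/U^{tu}[S]$. We have $U^v[S]=v!/(S!\,|V|^v)$ for $v=|S|$. Conditioning on the first tuple therefore gives
$$\psi(S)=\frac{|V|^t}{(|S|)_t}\,\mathbb E_{e\sim P}\big[(S)_e\,\psi(S-e)\big].$$
So $\psi(S)$ is $\theta(S)$ times a weighted average of values $\psi(S-e)$. It suffices to multiply bounds on $\theta$ for light multisets of sizes $v=t,2t,\dots,tu$.

For $v\ge u_0$ we have $|\theta-1|\le1/d$, so these sizes contribute $e^{\pm O(N/d)}$. For $v<u_0$, we use $\theta\ge\pi_{i(v)}/2$ together with (8) and (9) to get
$$\frac14\Big(\frac v{2u_0}\Big)^Q\le\theta\le\frac{2(3u_0)^t}{(v)_t}.$$
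Consider the product over $v=t,\dots,tj$, where $tj<u_0$. It is at least $4^{-j}(j!/(2u_0)^j)^Q\ge e^{-O(u_0)}$. It is at most $2^j(3u_0)^{tj}/(tj)!\le e^{O(u_0)}$. Finally, $u_0=N/d$. ∎

For arbitrary multisets, a cruder upper bound is enough.

**Lemma 14.** *If $|S|=tu\le gN$, then $P^u[S]\le e^{O(u)}K^{-tu+u/8}\,\Psi(S)^{-1/r}$.*

*Proof.* Let $S'$ contain $t$ copies of each symbol in the support of $S$. It is light, and $(S')_e\ge1$ for every tuple $e$ inside this support. By (9), a drawn tuple lies inside the support with probability $O(K^{-t})$. Hence $P^u[S]\le e^{O(u)}K^{-tu}$.

Next, evaluate the polynomial $P$ at $z_v=S_v^{1/(2t)}$. By AM–GM, Cauchy–Schwarz and (G2),
$$P(z)\le\sum_v\mu(v)\sqrt{S_v}\le\sqrt{100|S|/N}=O(1).$$
Since $P^u[S]\prod_vz_v^{S_v}\le P(z)^u$, we get $P^u[S]\le e^{O(u)}\Psi(S)^{-1/(2t)}$.

Take the geometric mean of the two bounds, with weights $1-\frac1{8t}$ and $\frac1{8t}$. ∎

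**Lemma 15.** *For every $\tau\in\Sigma$ and every $u$ with $tu\le gN$,*
$$P^u\lesssim\sum_{0\le h\le tu/r}a_\tau^{\,u-rh/t}\,(K^{-2}\Delta)^h.$$

*Proof.* Call a multiset of size $tj$ *crowded* if at least $j$ of its points lie on symbols of multiplicity at least $r$. Given $u$ tuples, select those containing a symbol that occurs at least $r$ times in total. The selected tuples have a crowded union, and the others have a light union. Therefore
$$P^u\le\sum_j\binom uj\,[P^{u-j}]_{\rm light}\,[P^j]_{\rm crowded},\tag{10}$$
where the brackets keep only monomials of the indicated kind. Lemma 13, applied to $P$ and then to $a_\tau$, gives $[P^{u-j}]_{\rm light}\lesssim a_\tau^{u-j}$.

Now let $S$ be crowded of size $tj$. Write $S=S_1+rS_2$ with $S_1$ light, and let $h=|S_2|$. Crowdedness gives $j\le2rh$. We also have $S_1!\le r^{tj}$, $S_2!\le\Psi(S)^{1/r}$ and $|S_1|+h=tj-(r-1)h$. By (1),
$$U^{|S_1|}[S_1]\cdot\Delta^h[rS_2]=\frac{|S_1|!\,h!}{S_1!\,S_2!\,(2NK)^{|S_1|+h}}\gtrsim d^{-O(j)}K^{-tj+(r-1)h}\,\Psi(S)^{-1/r}.$$
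Inequality (1) also gives $\binom uj\lesssim d^j$. Comparing with Lemma 14, we obtain
$$\binom ujP^j[S]\lesssim d^{O(j)}K^{j/8-(r-1)h}\cdot U^{|S_1|}[S_1]\cdot\Delta^h[rS_2].$$
Since $j\le2rh$ and $K\ge e^d$, the factor $d^{O(j)}K^{j/8-(r-1)h}$ is at most $K^{-2h}$. The size of $S_1$ is a multiple of $t$, because $t$ divides $r$. Lemma 13 thus applies to $S_1$, and gives
$$\binom ujP^j[S]\lesssim\big(a_\tau^{\,j-rh/t}(K^{-2}\Delta)^h\big)[S].$$
Substitute this into (10). The sum over $j$ costs a factor $u+1\lesssim1$. ∎

### 5.3 Regrouping Bins

We next show that $W$ can explain any multiset of bins, with only a small penalty for repetitions.

**Lemma 16.** *If $S$ is a multiset of $tqs$ bins, then $W^s[S]\gtrsim d^{-O(s)}\Psi(S)^{-1/4}$.*

*Proof.* We first show that every multiset $S$ of $tu$ bins satisfies
$$w^u[S]\gtrsim d^{-O(u)}\Psi(S)^{-q/4}.\tag{11}$$

Remove tuples from $S$ one at a time. Suppose that the current support has size $v$, and let $i=i(v)$. By (8), $2^i\le2N/v$.

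- If $i<\ell$, apply (G1) to the support, which is light. Some entry of list $i$ is contained in it, and we remove that entry. Its probability under $w$ is at least $\pi_i/\Lambda_i\ge N^{-1}d^{-O(1)}2^{-(Q+t)i}$.
- If $i=\ell$, remove any $t$ points. Since $2N\le2^{1001\ell}$, this tuple has probability at least $\pi_\ell(2N)^{-t}\ge\frac12\,2^{-(Q+1001t)\ell}$.

In both cases the probability is at least $N^{-1}d^{-O(1)}(v/2N)^c$, where $c=10^6$.

Let $v_1\ge\dots\ge v_u$ be the support sizes at the successive steps. Let $x_1\ge\dots\ge x_{2N}$ be the multiplicities of $S$. At most $x_1+\dots+x_v$ steps have support size at most $v$. Summation by parts therefore gives
$$\sum_{j=1}^u\ln\frac{2N}{v_j}\le\sum_{v=1}^{2N}x_v\ln\frac{2N}v\le2\Big(\ln\Psi(S)+tu\ln d+\frac{4N}d\Big).$$
The second step uses $x\ln y\le x\ln x+x\ln d+y/d$ with $y=\sqrt{2N/v}$, and $\sum_v\sqrt{2N/v}\le4N$.

The removed tuples have at least $u!/S!\ge u!/\Psi(S)$ distinct orderings, as one sees by grouping them by first coordinate. By (1), $u!/N^u\gtrsim d^{-u}$. Hence $w^u[S]\gtrsim d^{-O(u)}\Psi(S)^{-2c-1}$. This proves (11), since $2c+1\le q/4$.

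Now let $|S|=tqs$. Write $S=S_1+qS_2$ with $|S_2|=tj$, where the integer $j$ is as large as possible. All multiplicities of $S_1$ are then less than $tq$, so $\Psi(S_1)\le e^{O(s)}$. Also $\Psi(S_2)\le\Psi(S)^{1/q}$. To finish, apply (11) to both factors in
$$W^s[S]\ge2^{-s}\,w^{q(s-j)}[S_1]\cdot w^j[S_2].\qquad∎$$

**Lemma 17.** *We have $\phi^{tq}\preceq d^{O(1)}W$ and $\iota^{2k}\preceq d^{O(1)}\phi^kW^{3r}$.*

*Proof.* Let $s\le N$. If $|S|=tqs$, then
$$\phi^{tqs}[S]=\frac{(tqs)!}{S!\,(2N)^{tqs}}\le e^{O(s)}\Psi(S)^{-1}.$$
The first relation follows from Lemma 16.

For the second, suppose that $\iota^{2ks}[S]>0$. Then $S$ consists of a positive and a negative copy of one multiset $T$ of cells. So
$$\iota^{2ks}[S]=\frac{(2ks)!}{T!\,N^{2ks}}\le e^{O(s)}\Psi(T)^{-1}=e^{O(s)}\Psi(S)^{-1/2}.$$
Among the $4ks$ points of $S$, let $S'$ consist of the $ks$ points with the smallest multiplicities. Then
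$$\ln\Psi(S')\le\sum_bS'_b\ln S_b\le\tfrac14\ln\Psi(S).$$
By (1), $\phi^{ks}[S']\gtrsim d^{-O(s)}\Psi(S)^{-1/4}$. By Lemma 16, $W^{3rs}[S-S']\gtrsim d^{-O(s)}\Psi(S)^{-1/4}$. Multiplying these two bounds proves the relation. ∎

### 5.4 Putting Things Together

*Proof of Lemma 11.* Part (c) is given by Lemma 12. Let $P$ be $U^t$ or some $a_\sigma$, and let $s\le N$. Apply Lemma 15 with $u=qrs$, and write each $h$ as $tqj+h'$ with $0\le h'<tq$.

Since $a_\tau\ge\pi_\ell U^t$, every monomial of degree $rh'$ has coefficient at least $(NK)^{-O(1)}$ in $a_\tau^{rh'/t}$. Thus $\Delta^{h'}\lesssim a_\tau^{rh'/t}$. By substitution, Lemma 17 gives $\Delta^{tq}\preceq d^{O(1)}W^{(r)}$, and so $(K^{-2}\Delta)^{tqj}\lesssim(K^{-2}W^{(r)})^j$. Consequently
$$(P^{qr})^s\lesssim\sum_{j=0}^s(a_\tau^{qr})^{s-j}(K^{-2}W^{(r)})^j\le\big(a_\tau^{qr}+K^{-2}W^{(r)}\big)^s.$$
Multiplying by $\Phi^s$ shows that
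$$P^{qr}\Phi\preceq A_\tau+K^{-2}D.\tag{12}$$

Taking $P=a_\sigma$ proves (a). For (b), Lemma 17 gives $I\preceq d^{O(1)}U^k\Phi$. Apply (12) with $P=U^t$, and note that $d^{O(1)}K^{-2}\le e^{-d}$. ∎

## 6 Conclusion and Open Questions

We have shown that $O_\epsilon(\log^* n)$ messages per user suffice, in the worst case, for pure-DP binary summation with nearly the error of the discrete Laplace mechanism. Several questions remain.

- Is a constant number of messages possible? One message is not enough [BC20], and we have no better lower bound for messages of unrestricted length.
- Can the factor $\log\log n$ in Theorem 3 be removed? It comes only from the number of channels, since the encoding of Theorem 4 is the same for all senders.
- Are there explicit deniable encodings with an efficient decoder and moderate constants?
- Can real summation be done with as few messages?

## A Missing Proofs from Section 5

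We prove Lemma 12. Choose every coordinate of every list entry independently and uniformly. Entries are identified by their positions in the lists, even if their contents coincide.

### A.1 The Lists Are Good

Fix a scale $i<\ell$ and a light $S$ of size $v\ge u_i$. The sum of $(S)_e$ over list $i$ has independent terms in $[0,r^t]$. Its mean is
$$\Lambda_i\frac{(v)_t}{|\Omega|^t}\ge\frac{d^3N}2\Big(\frac v{u_i}\Big)^t\ge\frac{d^42^iv}2.$$
So (G1) fails for this $S$ with probability at most $2\exp(-d^22^iv/(6r^t))$. The number of multisets of size $v$ is at most $(e(1+|\Omega|/v))^v\le e^{(2d+i)v}$. For large $d_0$, the total failure probability is at most $\sum_{i<\ell}\sum_{v\ge u_i}2e^{-v}=o(1)$.

The law of $\mu$ on cells is a fixed convex combination of the uniform law and of empirical laws, each from at least $N$ independent uniform cells. Each of these has expected squared $\ell_2$ norm at most $2/N$. By convexity and Markov's inequality, (G2) fails with probability at most $1/50$. Hence all five list distributions are good with probability at least $3/4$.

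### A.2 Decoding

Let $S$ be the union of the samples, so that $|S|=gN$. Its *syndrome* is the vector in $\mathbb Z^N$ that records, for each cell, the number of positive messages minus the number of negative ones. Define the syndrome $\chi_e$ of a list entry $e$ in the same way.

Idle senders contribute zero. If no tuple is drawn at scale $\ell$, the syndrome of $S$ is therefore $\sum_en_e\chi_e$. Here $n_e$ counts the draws of $e$, and a draw from $w$ has weight $1$, $q$, $r$ or $qr$ according to how it is used. The sum of $n_e$ over the entries of $a_\sigma$ is $qr$ times the number of senders in state $A_\sigma$. So it suffices to recover $(n_e)$.

An entry is a *candidate* if it belongs to $w$, or if all its symbols occur in $S$. An entry of scale $i$ has *cost* $2^{(t+1)i}$. The decoder searches for an integer vector $(n_e)$ with the correct syndrome, supported on candidates of total cost at most $N/(2d^{10})$.

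Call a nonempty set of entries *bad* if it consists of candidates, has total cost at most $N/d^{10}$, and no cell occurs exactly once among its coordinates. If the decoder's search has two solutions, then the support of their difference is bad. So the decoder succeeds if the true vector is a solution and there is no bad set.

Fix the senders' states. We bound four events, over both the lists and the senders' coins. Each sender draws at most $g/t$ tuples.

**A tuple is drawn at scale $\ell$.** This has probability at most $gN2^{-Q\ell}=O(N^{-99})$.

**The true vector is too costly.** There are at most $gN/d^{11}$ independent draws. Each has cost at most $2^{(t+1)\ell}\le\sqrt N$ and expected cost at most $2$. By the Chernoff bound, the total exceeds $N/(2d^{10})$ with probability at most $2^{-\sqrt N/(2d^{10})}$.

**The lists are good but $S$ is not spread.** Call $S$ *spread* if, for every $y\ge1$, any $y$ cells contain at most $60g^2\sqrt{yN}$ messages. Fix good lists and a set of $y$ cells. By (G2) and Cauchy–Schwarz, each sender touches this set with probability at most $10g\sqrt{y/N}$; this also holds for idle senders. So more than $60g\sqrt{yN}$ senders touch it with probability at most $2^{-60g\sqrt{yN}}$. There are at most $(eN/y)^y\le e^{2\sqrt{yN}}$ such sets. The event thus has probability at most $Ne^{-\sqrt N}$.

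**$S$ is spread and a bad set exists.** Condition on the list positions that the senders draw. These are independent of the contents of the lists. Call an entry *exposed* if it is drawn or belongs to $w$. The contents of the other entries are independent of $S$ and of the exposed entries.

Fix a set $F$ of $f\ge1$ entries with total cost at most $N/d^{10}$. Order its $tf$ coordinates, with those of exposed entries first. Call a coordinate a *repeat* if its cell has appeared earlier in this order. If $F$ is bad, at least half of the coordinates are repeats. There are at most $2^{tf}$ ways to designate exactly half of them.

An exposed coordinate is a repeat with conditional probability at most $tf/N\le t\sqrt{f/N}$. Now condition on the exposed entries and on a spread $S$. An unexposed coordinate occurs in $S$ with probability at most $gN/|V|=O(1/K)$. Given the earlier coordinates, it both occurs in $S$ and is a repeat with probability at most
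$$60g^2\sqrt{tfN}/|V|=O\big(K^{-1}\sqrt{f/N}\big).$$
Put $\operatorname{wt}(e)=1$ for exposed entries and $\operatorname{wt}(e)=K^{-t}$ for the others. We conclude that
$$\Pr[S\text{ is spread and }F\text{ is bad}]\le e^{O(f)}(f/N)^{tf/4}\prod_{e\in F}\operatorname{wt}(e).$$

By the definition of $\Lambda_i$, the entries of scale $i$ have total weight $O(Nd^{t+3}2^{ti})$. Hence $\sum_e\operatorname{wt}(e)/\operatorname{cost}(e)=O(Nd^{t+3})$. By AM–GM, the costs in $F$ have product at most $(N/f)^f$. Summing over all such sets $F$ of size $f$ gives
$$\sum_F\prod_{e\in F}\operatorname{wt}(e)\le\Big(\frac Nf\Big)^f\frac{\big(O(Nd^{t+3})\big)^f}{f!}\le\Big(O(d^{t+3})\frac{N^2}{f^2}\Big)^f.$$
Recall that $t=400$ and $f/N\le d^{-10}$. The probability that $S$ is spread and has a bad set of size $f$ is therefore at most
$$\big(O(d^{403})(f/N)^{98}\big)^f\le(f/N)^{57f}\le N^{-57}.$$
The sum over $f$ is at most $N^{-56}$.

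Adding the four bounds, the probability that the lists are good and the decoder fails is at most $N^{-55}$. For fixed lists, the failure probability depends only on the number of senders in each state, and there are at most $(N+1)^5$ possibilities for these numbers. By Markov's inequality and a union bound, the probability that the lists are good but one of these failure probabilities exceeds $N^{-20}$ is $o(1)$. Since the lists are good with probability at least $3/4$, Lemma 12 follows. ∎
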